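\documentclass{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}{Example}[section]

\newcommand{\complns}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the CF-matrix formula for rational matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $r$ be the reciprocal of a finite continued fraction with polynomial partial numerators and denominators. Frommer, Kahl and Tsolakis showed that $r(A)v$ is the first block of the solution of a block tridiagonal linear system, provided that its matrix, the CF-matrix, is nonsingular. Their proof rests on a block UDL decomposition and a perturbation argument. We derive the formula from one product of $2\times 2$ block form and B\'ezout's identity, without Schur complements, determinants, eigenvalues or limits. The proof covers polynomials of any degree and every square matrix $A$ with a nonsingular CF-matrix, and it also yields the existence of $r(A)$. As complements, we determine when the CF-matrix is nonsingular and, for blocks of degree at most one, shorten the proof of the same authors' theorem on the spectra of splitting methods.
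\end{abstract}
\end{frontmatter}

\section{Introduction}
For $A\in\complns^{m\times m}$ and polynomials $p,q$ with $p(A)$ nonsingular, the rational function $r=q/p$ takes the value
\begin{equation}\label{eq:rA}
  r(A)=q(A)\,p(A)^{-1}.
\end{equation}
Such a representation exists precisely when $r$ has no pole in the spectrum $\spec(A)$, and all such representations give the same matrix. For background on matrix functions, see \cite{Higham}.

The vector $r(A)v$ is commonly obtained from a partial fraction expansion, which requires the poles of $r$. Frommer, Kahl and Tsolakis \cite{FKT} start instead from a continued fraction $g_n$ with $r=1/g_n$. They arrange its elements in a block tridiagonal \emph{CF-matrix} $T_n(A)$, and their main result \cite[Theorem~3.7]{FKT} is
\begin{equation}\label{eq:main}
  r(A)v=(e_1^\T\otimes I)\,T_n(A)^{-1}(e_1\otimes v).
\end{equation}
Here $e_1$ is the first unit vector and $\otimes$ is the Kronecker product. The nonsingularity of $T_n(A)$ is implicit in their statement, since the inverse occurs in it.

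The proof in \cite{FKT} factors $T_n(A)$ into three block matrices and identifies the Schur complements in the middle factor by means of the tails of $g_n$. This requires every Schur complement to be nonsingular, which can fail even if $T_n(A)$ is nonsingular. A second step therefore perturbs $A$ through its Jordan form and passes to a limit.\footnote{Our comparison is with \cite{FKT}. The action of rational matrix functions is also a subject of the dissertation \cite{Tsolakis}, whose proofs we have not examined.}

Another route starts from the classical scalar case, which follows from Cramer's rule; see \cite[eqs.~(2.4), (2.5)]{BDZ} or \cite[Theorem~3.1]{FKT}. One identifies two minors of $T_n(z)$ with the numerator and denominator of $g_n$ through their three-term recurrences and substitutes $A$ into the adjugate formula. A separate argument then has to show that the polynomial $\det T_n(z)$ is nonsingular at $A$. Much more general results on substituting into such representations are part of realization theory; see, e.g., \cite{HMS}.

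In this note, we prove \eqref{eq:main} with less than either route needs. The definition of $g_n$ directly produces a polynomial vector $y$ and a polynomial $p$ with $T_ny=pe_1$ and $r=y_0/p$, where $y_0$ is the top entry of $y$. Once the common factor of the entries of $y$ is cancelled, this one identity shows both that $p(A)$ is nonsingular and that \eqref{eq:main} holds. No intermediate matrix is inverted, so there are no exceptional matrices $A$ to be treated afterwards.

The ingredients are classical, and our contribution is their combination into a short proof. Vectors like $y$ occur in the explicit inverses of tridiagonal matrices \cite{Usmani} and pencils \cite[Section~2.2]{BDZ}. Identities of the form $T_ny=pe_1$ are known as one-sided factorizations in the study of nonlinear eigenproblems \cite{GHT}. The use of coprimeness through B\'ezout's identity is standard in linear systems theory \cite[Chapter~6]{Kailath}.

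Section~\ref{sec:cf} fixes the conventions for continued fractions. Sections~\ref{sec:identity} and~\ref{sec:matrix} contain the complete proof of \eqref{eq:main}. The remaining parts are complements on which that proof does not depend: Section~\ref{sec:nonsingular} characterizes the nonsingular CF-matrices, and Section~\ref{sec:splitting} treats splitting methods.

\section{Continued fractions with polynomial elements}\label{sec:cf}
Let $b_0,\dots,b_n$ and $c_1,\dots,c_n$ be polynomials in $\complns[z]$, and consider
\[
  g_n=b_0+\cfrac{c_1}{b_1+\cfrac{c_2}{b_2+\dots+\cfrac{c_n}{b_n}}}.
\]
This may be the $n$-th approximant of a longer or infinite continued fraction. Its value in $\complns(z)\cup\{\infty\}$ is $b_0$ if $n=0$. For $n\geq1$, it is $b_0+c_1/\hat g$, where $\hat g$ is the continued fraction formed from $b_1,\dots,b_n$ and $c_2,\dots,c_n$. As usual, $c/0=\infty$ for $c\neq0$, $c/\infty=0$ and $b+\infty=\infty$.

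We call $g_n$ \emph{defined} if $0/0$ never occurs in this evaluation, and we assume this throughout. Note that $0$ means the zero function here, so the $b_i$ and $c_i$ may have zeros anywhere. The convention of \cite[Section~2]{FKT} ensures that $g_n$ is defined, because it admits a vanishing $c_i$ only over the denominator~$1$.

Whenever we write an element of $\complns(z)\cup\{\infty\}$ as $p/q$, it is understood that $p$ and $q$ are not both zero. One step of the evaluation then reads
\begin{equation}\label{eq:step}
  \hat g=\frac{\hat p}{\hat q}
  \quad\Longrightarrow\quad
  g_n=\frac{b_0\hat p+c_1\hat q}{\hat p}.
\end{equation}
This includes the case $\hat q=0$, where the result is $b_0$, and the case $\hat p=0$, where $c_1\hat q\neq0$ and the result is $\infty$.

\section{The CF-matrix formula}
Choose any polynomials $\alpha_i,\gamma_i$ with $-\alpha_i\gamma_i=c_i$ for $i=1,\dots,n$, and put
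\[
  T_n=T_n(z)=\begin{bmatrix}
    b_0&\gamma_1\\
    \alpha_1&b_1&\ddots\\
    &\ddots&\ddots&\gamma_n\\
    &&\alpha_n&b_n
  \end{bmatrix}.
\]
The CF-matrix $T_n(A)$ of \cite[Definition~3.5]{FKT} arises by substituting $A$ for $z$ in every entry. By the rule for block multiplication, this substitution preserves products of polynomial matrices.

\subsection{A polynomial identity}\label{sec:identity}
\begin{lemma}\label{lem:identity}
There are a polynomial $p$ and a nonzero vector $y=(y_0,\dots,y_n)^\T$ of polynomials such that
\begin{equation}\label{eq:identity}
  T_ny=pe_1\qquad\text{and}\qquad g_n=p/y_0.
\end{equation}
\end{lemma}
\begin{proof}
For $n=0$, take $y_0=1$ and $p=b_0$. For $n\geq1$, let $\hat T$ be $T_n$ without its first row and column. By induction, there are $\hat p$ and $\hat y$ with $\hat T\hat y=\hat pe_1$ and $\hat g=\hat p/\hat y_0$. Then
\[
  \underbrace{\begin{bmatrix}b_0&\gamma_1e_1^\T\\ \alpha_1e_1&\hat T\end{bmatrix}}_{=\,T_n}
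  \underbrace{\begin{bmatrix}\hat p\\ -\alpha_1\hat y\end{bmatrix}}_{=:\,y}
  =\underbrace{(b_0\hat p+c_1\hat y_0)}_{=:\,p}\,e_1,
\]
and $g_n=p/y_0$ by \eqref{eq:step}. Since $p$ and $y_0$ are not both zero, $y\neq0$.
\end{proof}

\subsection{Substitution of the matrix}\label{sec:matrix}
\begin{theorem}[{\cite[Theorem~3.7]{FKT}}]\label{thm:main}
Let $A\in\complns^{m\times m}$ be such that $T_n(A)$ is nonsingular. Then $r=1/g_n$ is a rational function for which $r(A)$ exists, and
\[
  r(A)v=(e_1^\T\otimes I)\,T_n(A)^{-1}(e_1\otimes v)
  \qquad\text{for all }v\in\complns^m.
\]
\end{theorem}
\begin{proof}
In \eqref{eq:identity}, the greatest common divisor of $y_0,\dots,y_n$ also divides $p$, so we may cancel it from $y$ and $p$. By B\'ezout's identity, there are then polynomials $s_i$ with $\sum_i s_iy_i=1$.

Let $X_0,\dots,X_n$ be the blocks of the first block column of $T_n(A)^{-1}$. We have to show that $X_0=r(A)$. Substituting $A$ into $T_ny=pe_1$ and multiplying by $T_n(A)^{-1}$ gives
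\[
  y_i(A)=X_i\,p(A),\qquad i=0,\dots,n.
\]
Hence $I=\sum_i s_i(A)y_i(A)=\big(\sum_i s_i(A)X_i\big)\,p(A)$. Thus $p(A)$ is nonsingular, and $X_0=y_0(A)\,p(A)^{-1}=r(A)$ by \eqref{eq:rA}.
\end{proof}

\begin{remark}
Finite dimension was used only to conclude that a left inverse of $p(A)$ is an inverse, and it is not needed there either. Indeed, $\diag(A,\dots,A)$ commutes with $T_n(A)$ and hence with its inverse, so $p(A)$ commutes with every $X_i$. The theorem therefore holds for any linear operator $A$ on a complex vector space for which $T_n(A)$ is bijective.
\end{remark}

The next example shows what is gained by avoiding Schur complements.

\begin{example}[Singular Schur complements]
For a polynomial $b$, take
\[
  g_2=1+\cfrac{1}{1+\cfrac{1}{b}},\qquad
  T_2=\begin{bmatrix}1&-1&0\\ 1&1&-1\\ 0&1&b\end{bmatrix}.
\]
Lemma~\ref{lem:identity} produces $y=(b+1,-b,1)^\T$ and $p=2b+1$. The UDL decomposition, in contrast, begins by inverting $b(A)$. If $b(z)=z$ and $A$ is nilpotent, then $T_2(A)$ is nonsingular while $b(A)$ is singular. It stays singular under the perturbation $(1+\varepsilon)A$ used in \cite{FKT}, which has to be replaced by, say, $A+\varepsilon I$. If $b=0$, then $T_2(A)$ is always nonsingular and no perturbation of $A$ helps. The proof above covers both cases unchanged.
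\end{example}

\subsection{Nonsingularity}\label{sec:nonsingular}
The existence of $r(A)$ cannot in general replace the hypothesis of Theorem~\ref{thm:main}.

\begin{example}[Cancellation]
For $g_1=1+z/z$, we have $r=1/2$ and may take
\[
  T_1=\begin{bmatrix}1&-1\\ z&z\end{bmatrix}.
\]
At $A=0$, the system $T_1(A)x=e_1\otimes v$ reduces to $x_0-x_1=v$, which leaves its first block $x_0$ undetermined.
\end{example}

An occurrence of $0/0$ at an eigenvalue, as in this example, is the only obstruction. We say that $g_n$ is \emph{defined at} $\lambda\in\complns$ if the continued fraction formed from the numbers $b_i(\lambda)$ and $c_i(\lambda)$ can be evaluated without meeting $0/0$. This holds, for instance, if no $c_i$ vanishes at $\lambda$.

\begin{proposition}\label{prop:det}
Let $d(z)=\det T_n(z)$ and $A\in\complns^{m\times m}$.
\begin{enumerate}
\item[(i)] We have $\det T_n(A)=\det d(A)$.
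\item[(ii)] The matrix $T_n(A)$ is nonsingular if and only if $r(A)$ exists and $g_n$ is defined at every eigenvalue of $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is well known, and we recall the argument. A similarity transformation of $A$ induces one of $T_n(A)$, so we may assume that $A$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_m$. Group the rows and columns of $T_n(A)$ by their position inside the blocks. This gives a block upper triangular matrix with diagonal blocks $T_n(\lambda_j)$. Hence $\det T_n(A)=\prod_j d(\lambda_j)=\det d(A)$.

For (ii), take $p$ and $y_0$ as constructed in Lemma~\ref{lem:identity}, without cancellation. They arise from $(b_n,1)$ by steps of the form
\begin{equation}\label{eq:pair}
  (p,y_0)=(b_0\hat p+c_1\hat y_0,\ \hat p).
\end{equation}
Expansion along the first row shows inductively that $p=\det T_n$ and $y_0=\det\hat T$, where an empty determinant is $1$.

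Suppose that $g_n$ is defined at $\lambda$. Then \eqref{eq:step}, applied to numbers, shows that $p(\lambda)$ and $y_0(\lambda)$ are not both zero. Thus $d(\lambda)\neq0$ if and only if $r=y_0/p$ is finite at $\lambda$. If $g_n$ is not defined at $\lambda$, then \eqref{eq:pair}, evaluated at $\lambda$, gives $(0,0)$ at the innermost level where $0/0$ occurs. It then does so at all further levels, and $d(\lambda)=0$. Now (ii) follows from $\det T_n(A)=\prod_j d(\lambda_j)$.
\end{proof}

\section{Linear CF-matrices and splitting methods}\label{sec:splitting}
Suppose now that $T_n(z)=T_n^{(0)}-zT_n^{(1)}$ with constant matrices $T_n^{(0)},T_n^{(1)}$. Let $\widetilde A\in\complns^{m\times m}$ be an approximation of $A$, such as its diagonal or its lower triangular part. The associated splitting methods for the CF-matrix and for $A-\tau I$ have the error propagators
\[
  M_{T_n}=I-T_n(\widetilde A)^{-1}T_n(A),\qquad
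  M(\tau)=I-(\widetilde A-\tau I)^{-1}(A-\tau I).
\]
Their spectra are related in \cite[Theorem~4.7]{FKT} by means of the Weierstrass canonical form and a perturbation of the pencil. Proposition~\ref{prop:det}(i) gives this relation directly, together with the multiplicities.

\begin{theorem}\label{thm:splitting}
Let $T_n(z)=T_n^{(0)}-zT_n^{(1)}$ and let $T_n(\widetilde A)$ be nonsingular. Write $\det T_n(z)=\kappa\prod_{j=1}^k(z-\tau_j)$. Then every $M(\tau_j)$ exists, and
\[
  \det(\mu I-M_{T_n})=\mu^{(n+1-k)m}\prod_{j=1}^k\det\big(\mu I-M(\tau_j)\big).
\]
In particular, $\spec(M_{T_n})$ is the union of the sets $\spec(M(\tau_j))$, with $0$ adjoined if $k<n+1$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:det}(i), $\det T_n(B)=\kappa^m\prod_j\det(B-\tau_jI)$ for every $B\in\complns^{m\times m}$. The choice $B=\widetilde A$ shows that $\kappa\neq0$ and that every $M(\tau_j)$ exists. For $\mu\neq0$, choose $B=\widetilde A+(A-\widetilde A)/\mu$. Since $T_n$ has degree at most one,
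\begin{align*}
  T_n(\widetilde A)(\mu I-M_{T_n})&=(\mu-1)T_n(\widetilde A)+T_n(A)=\mu\,T_n(B),\\
  (\widetilde A-\tau_jI)\big(\mu I-M(\tau_j)\big)&=\mu\,(B-\tau_jI).
\end{align*}
Taking determinants, we obtain
\begin{align*}
  \det(\mu I-M_{T_n})
  &=\mu^{(n+1)m}\prod_{j=1}^k\frac{\det(B-\tau_jI)}{\det(\widetilde A-\tau_jI)}\\
  &=\mu^{(n+1-k)m}\prod_{j=1}^k\det\big(\mu I-M(\tau_j)\big).
\end{align*}
As $k\leq n+1$, the first and last expressions are polynomials in $\mu$, so they also agree at $\mu=0$.
\end{proof}

In the notation of \cite{FKT}, the $\tau_j$ are the finite eigenvalues of the pencil and $n+1-k=n^{(1)}$. The last assertion of Theorem~\ref{thm:splitting} is thus \cite[Theorem~4.7]{FKT}.

\section{Conclusion}
Clearing the denominators of a continued fraction one level at a time solves $T_ny=pe_1$ in polynomials. After cancellation of a common factor, this identity gives the formula of Frommer, Kahl and Tsolakis for every nonsingular CF-matrix, whatever the Jordan structure of $A$ and whether or not a block UDL decomposition exists. Determinants and eigenvalues entered only for two further purposes: to decide when the CF-matrix is nonsingular and, for blocks of degree at most one, to find the spectra of its splitting methods.

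\end{document}
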